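\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\bf Sharp Thresholds for Nash Equilibria in\\ Gibbard--Satterthwaite Games for $k$-Approval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gibbard--Satterthwaite game, the voters who can manipulate an election choose between their sincere vote and some of their optimal manipulations. We study these games for $k$-Approval with a fixed tie-breaking order. Grandi, Hughes, Rossi and Slinko proved that, if all manipulations are minimal, a pure Nash equilibrium exists for $k=3$ and may fail to exist for $k=4$. We turn this into a dichotomy: for $k\le3$ a weaker assumption guarantees an equilibrium, and for every fixed $k\ge4$ deciding existence is NP-complete even with minimal manipulations. For two wider classes of games we prove the same jump, at $k=2$ and at $k=3$. In particular, sound manipulations do not guarantee an equilibrium under 2-Approval, contrary to a theorem in their preprint. Finally, for every $k$, an equilibrium exists if each available manipulation can be assigned its own four players who are able to make it. A version of this result holds for Borda.
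\end{abstract}

\section{Introduction}

By the theorem of \citet{Gib} and \citet{Sat}, every onto, non-dictatorial voting rule for three or more candidates can sometimes be manipulated. A voter who is the only manipulator knows what his manipulation will achieve.\footnote{Voters are ``he'' and candidates are ``she''.} If there are several manipulators, their votes interact, and they find themselves in a \emph{Gibbard--Satterthwaite game}, or \emph{GS-game} \citep{EGRS15}. The basic question about such a game is whether it has a Nash equilibrium in pure strategies (NE).

\citet{GHRS} studied this question for $k$-Approval. For $k=3$ they showed that a NE exists when the manipulators change their votes minimally, and for $k=4$ they gave a counterexample. For $k=2$ they stated that it suffices for the manipulations to be \emph{sound}: a voter who moves up a candidate in order to elect her moves up with her only candidates he likes better. They also conjectured that, for $k=2$, it suffices to give each player at most one manipulation. The following example refutes both the statement and the conjecture.

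\begin{example}\label{ex:sound}
Five voters use 2-Approval, with ties broken by $w>y>x>a>b>c>d>e_1>\dots>e_5$. Table~\ref{tab:profile} shows their preferences. The approved candidates are to the left of the bar, and the dots may be filled in arbitrarily.

\begin{table}[H]
\centering
\begin{tabular}{clcc}
\toprule
Voter & Preferences & Manipulation approves & and elects\\
\midrule
1 & $b\;d\mid x\;a\dots$ & $x,a$ & $a$\\
2 & $e_1\,e_2\mid x\;d\dots$ & $x,d$ & $d$\\
3 & $a\;c\mid y\;b\dots$ & $y,b$ & $b$\\
4 & $e_3\,e_4\mid x\;y\;c\dots$ & $y,c$ & $c$\\
5 & $w\;e_5\mid\dots$ & & \\
\bottomrule
\end{tabular}
\caption{Four manipulators with one sound manipulation each.}\label{tab:profile}
\end{table}

Candidates $x$ and $y$ have no points and all others have one, so $w$ wins. Acting alone, each of voters 1--4 can replace $w$ by exactly those candidates, other than $x$ and $y$, whom he does not yet approve. The four manipulations are therefore optimal, and they are sound. For every set $S$ of voters who manipulate, Table~\ref{tab:dev} names a voter who gains by switching to his other vote. Hence there is no NE.

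\begin{table}[H]
\centering
\begin{tabular}{cccc@{\qquad}cccc}
\toprule
$S$ & Winner & Voter & New winner & $S$ & Winner & Voter & New winner\\
\midrule
$\emptyset$ & $w$ & 2 & $d$ & 23 & $b$ & 4 & $y$\\
1 & $a$ & 2 & $x$ & 24 & $c$ & 1 & $x$\\
2 & $d$ & 3 & $b$ & 34 & $y$ & 3 & $c$\\
3 & $b$ & 4 & $y$ & 123 & $x$ & 1 & $b$\\
4 & $c$ & 1 & $a$ & 124 & $x$ & 3 & $y$\\
12 & $x$ & 1 & $d$ & 134 & $y$ & 3 & $a$\\
13 & $w$ & 2 & $x$ & 234 & $y$ & 3 & $c$\\
14 & $a$ & 2 & $x$ & 1234 & $y$ & 4 & $x$\\
\bottomrule
\end{tabular}
\caption{A profitable deviation at each of the 16 strategy profiles.}\label{tab:dev}
\end{table}
\end{example}

Our main result, Theorem~\ref{thm:main}, concerns three nested classes of GS-games. The first consists of all of them. In the second, \emph{Lean Promotion}, a player who manipulates by giving a point to the candidate he wants to elect also has a way of doing so that gives nobody else a point. In the third, \emph{Weak Minimality}, a player who manipulates by taking a point from the winner is in addition confined to one manipulation, which changes as few approvals as possible. The third class properly contains the games with minimal manipulations. In each class, as soon as $k$ is too large for a NE to be guaranteed, deciding whether one exists is NP-complete.

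\begin{center}
\begin{tabular}{lcl}
\toprule
Class & NE always exists & Existence is NP-complete\\
\midrule
All GS-games & $k=1$ & $k\ge2$, even with sound manipulations\\
Lean Promotion & $k\le2$ & $k\ge3$\\
Weak Minimality & $k\le3$ & $k\ge4$, even with minimal manipulations\\
\bottomrule
\end{tabular}
\end{center}

Here $k$ is fixed, the numbers of voters and candidates are unbounded, and all three hardness results hold with one manipulation per player.

We also address two questions raised by \citet{GHRS}. The first asks what role minimality plays for 3-Approval. Weak Minimality consists of three conditions, and we show that none of them can be omitted. The second asks for other restrictions on strategy sets that yield a NE. For $k\ge4$ we show that no restriction works at all profiles if it leaves every manipulator at least one manipulation. On the other hand, for every $k$ a NE exists if each available manipulation can be assigned its own four players who are able to make it. For Borda with $m$ candidates, $4(m-1)$ players suffice.

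Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:model} set up the model. The results are proved in Section~\ref{sec:nash} and discussed in Section~\ref{sec:discussion}. Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

GS-games were introduced by \citet{EGRS15}, who studied 2-by-2 games, weak dominance and the existence of equilibria. The closest work to ours is that of \citet{GHRS}; all references to its statements are to the arXiv version. We take from it the model, the distinction between promoters and demoters, and the notions of sound and minimal manipulation. Its Theorems 5, 9, 11 and 12 treat $k=1,2,3$ and $4$, respectively.

Example~\ref{ex:sound} contradicts its Theorem~9. The proof of that theorem asserts that two manipulators who jointly elect a candidate they prefer to their own targets will not return to their sincere votes. In our example voter~1 does so at $S=\{1,2\}$, because he sincerely approves the target of voter~2. The part of that proof in which only one candidate is moved up is correct. Our existence proofs for $k\le3$ are adaptations of that part and of the proof of their Theorem~11. The principal new contributions are the three hardness results and Theorem~\ref{thm:shared}.

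\citet{EGRS17} proved hardness results in this model for $k\ge4$. These concern a different problem, namely weak dominance among the strategies of a single voter. Equilibria and their complexity have also been studied when all ballots are available and voters have a secondary preference for abstaining or for voting truthfully; see \citet{DE} and \citet{EMOS} for Plurality, and \citet{OLMRR} for $k$-Approval. In those models a voter who is not pivotal may still want to deviate, whereas our players care only about the winner. We know of no earlier hardness result for the existence of a NE in GS-games.

\section{Preliminaries}\label{sec:prelim}

Let $C$ be a set of $m$ candidates. A profile $V$ assigns to each voter $i$ a linear order $v_i$ on $C$. Under $k$-Approval, voter $i$ gives one point to each member of the set $T_i$ of his top $k$ candidates. The phrase ``$i$ approves $c$'' will always mean $c\in T_i$. The candidate with most points wins, and ties are resolved by a fixed order $>$.

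We identify votes with the same top $k$ candidates. Every vote that $i$ can submit then has the form $v_i[D;R]$, where he \emph{drops} a set $D\subseteq T_i$ and \emph{raises} a set $R\subseteq C\setminus T_i$ of the same size.

Choose numbers $\varepsilon_c\in(0,1)$ with $\varepsilon_c>\varepsilon_d$ whenever $c>d$. The \emph{strength} of $c$ at a profile is her score plus $\varepsilon_c$, so the winner is the strongest candidate. We write $\sigma(c)$ for the strength of $c$ at the sincere profile $V$. We list the candidates as $p_0,p_1,\dots$ in decreasing order of $\sigma$, and write $w=p_0$ for the sincere winner.

Our reductions start from \textsc{Restricted Sat}. This is the satisfiability problem for non-empty CNF formulas in which every clause has two or three literals, on distinct variables, and every variable occurs twice positively and once negatively. It is NP-complete by the reduction of \citet{Tov} from \textsc{3-Sat}, which we recall. Delete clauses containing a variable that occurs only once, for as long as there are any. Replace the $r\ge2$ occurrences of each remaining variable by new variables $\xi_1,\dots,\xi_r$, and add the clauses $\xi_j\vee\neg\xi_{j+1}$, with indices modulo $r$. Finally, negate every variable that has two negative occurrences.

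\section{The Model}\label{sec:model}

\begin{definition}
Consider the candidates that voter $i$ can elect when all other voters are sincere, and let $x$ be the one he likes best. If $x\ne w$, then $i$ is a \emph{GS-manipulator}, $x$ is his \emph{target}, and every vote by which he elects $x$ is a \emph{GS-manipulation}.
\end{definition}

\begin{definition}
The players of a \emph{GS-game} are the GS-manipulators at $V$. The strategy set of a player consists of his sincere vote and a subset of his GS-manipulations. He is \emph{active} if this subset is non-empty. A strategy profile is a NE if no player can \emph{gain}, that is, obtain a winner he strictly prefers by changing his own strategy.
\end{definition}

In the problem of deciding whether a GS-game has a NE, the input lists the profile, the tie-breaking order and the strategy sets. The problem is in NP, since all deviations from a given strategy profile can be checked in polynomial time.

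When every active player has exactly one manipulation, we identify a strategy profile with the set $S$ of players who manipulate. A player then deviates by \emph{joining} or \emph{leaving} $S$. If some player is active, $S=\emptyset$ is not a NE.

\section{Nash Equilibria}\label{sec:nash}

\subsection{Manipulation strategies and the main theorem}

The first lemma is a more detailed form of Lemma~6 of \citet{GHRS}.

\begin{lemma}\label{lem:types}
Let $v_i[D;R]$ be a GS-manipulation with target $x$.
\begin{enumerate}
\item If $w\notin T_i$, then $x\in R$ and $x$ maximises $\sigma$ on $R$.
\item If $w\in T_i$, write $x=p_t$. Then $p_0,\dots,p_{t-1}\in D$ and $p_t\in T_i\setminus D$. Moreover, $\sigma(p_t)>\sigma(w)-1$ and $\sigma(p_t)>\sigma(c)+1$ for all $c\in R$, and $i$ prefers $p_t$ to each of $p_0,\dots,p_{t-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $w$ loses no point, so $x$ must be raised. She then beats the other raised candidates.

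In the second case $i$ prefers $x$ to $w$, so $x\in T_i$ and $x$ cannot be raised. Hence all stronger candidates are dropped and $x$ is not. The inequalities hold because $x$ wins. For $r<t$, voter $i$ could elect $p_r$ by dropping $p_0,\dots,p_{r-1}$ and raising any $r$ members of $R$. Since his target is $p_t$, he prefers $p_t$ to $p_r$.
\end{proof}

In the first case $i$ is a \emph{promoter}. In the second he is a \emph{demoter} of \emph{depth} $t$, where $1\le t\le k-1$. Note that a voter who ranks $w$ in position $1$ or $k+1$ is not a GS-manipulator.

\begin{definition}
A promoter's manipulation is \emph{lean} if $R=\{x\}$. A demoter's manipulation is \emph{lean} if $D=\{p_0,\dots,p_{t-1}\}$.
\end{definition}

Thus the lean manipulations of a voter are those that change the fewest approvals. In the terminology of \citet{GHRS}, a promoter's manipulation is \emph{sound} if he prefers every member of $R\setminus\{x\}$ to $x$. It is \emph{minimal} if it is lean and drops his $k$th candidate. A demoter's manipulation is \emph{minimal} if it is lean and raises his best $t$ candidates outside $T_i$. Their \emph{Minimality Assumption} requires every manipulation in every strategy set to be minimal. We use two weaker assumptions.

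\begin{assumption}[Lean Promotion]
The strategy set of every active promoter contains a lean manipulation.
\end{assumption}

\begin{assumption}[Weak Minimality]
(i) Lean Promotion holds; (ii) all manipulations in the demoters' strategy sets are lean; (iii) each demoter's strategy set contains at most one manipulation.
\end{assumption}

Weak Minimality allows promoters any number of further manipulations, sound or not. It also places no condition on which candidates a demoter raises.

\begin{theorem}\label{thm:main}
Fix $k$ and consider GS-games for $k$-Approval.
\begin{enumerate}
\item[(a)] If $k=1$, every game has a NE. If $k\ge2$, deciding existence is NP-complete, even when every active player is a promoter with a single, sound manipulation.
\item[(b)] Under Lean Promotion, every game has a NE if $k\le2$. If $k\ge3$, deciding existence is NP-complete, even when every active player is a demoter with a single manipulation.
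\item[(c)] Under Weak Minimality, every game has a NE if $k\le3$. If $k\ge4$, deciding existence is NP-complete, even when every active player has a single, minimal manipulation.
\end{enumerate}
\end{theorem}

The existence claims are Propositions~\ref{prop:two} and~\ref{prop:three} below. The hardness claims are Propositions~\ref{prop:hard2}, \ref{prop:hard3} and~\ref{prop:hard4}. Both existence proofs use the next lemma, which holds for every $k$.

\begin{lemma}\label{lem:promoter}
If conditions (i) and (ii) of Weak Minimality hold and some promoter is active, then the game has a NE.
\end{lemma}

\begin{proof}
Let $q$ maximise $\sigma$ among the targets of active promoters. Let one such promoter $i$ make a lean manipulation for $q$, and let everybody else be sincere. Then $q$ wins with strength $\sigma(q)+1>\sigma(w)$, and $i$ cannot gain. Suppose that another player $j$ switches to $v_j[D;R]$ and elects a candidate $c$ whom he prefers to $q$.

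If $q\notin T_j$, then $q$ still has strength at least $\sigma(q)+1$. Hence $c\in R$ and $\sigma(c)>\sigma(q)>\sigma(w)-1$. By Lemma~\ref{lem:types}, $j$ is a promoter whose target is stronger than $q$, a contradiction.

If $q\in T_j$, then $c\in T_j$, so neither player raises $c$. If $j$ is a promoter, then $c\ne w$ and neither player drops $w$, so $c$ loses to $w$. Thus $j$ is a demoter. For $c$ to beat $q$ we need $q\in D$ and $\sigma(c)>\sigma(q)$. By leanness $c\in D$ as well. But then $c$ has strength at most $\sigma(w)-1<\sigma(q)$ and loses to $q$, a contradiction.
\end{proof}

\subsection{Plurality and 2-Approval}

\begin{proposition}\label{prop:two}
Every GS-game for Plurality has a NE. So does every GS-game for 2-Approval that satisfies Lean Promotion.
\end{proposition}

\begin{proof}
For $k=1$ there are no demoters, and all manipulations are lean. For $k=2$, Lemma~\ref{lem:types} shows that every demoter ranks $p_1$ first and drops only $w$. In both cases Lemma~\ref{lem:promoter} applies if a promoter is active. Otherwise, let one active demoter manipulate, if there is one. Every active player then gets his top candidate.
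\end{proof}

Our constructions share the following conventions. We specify $n$ players and a set of \emph{main candidates}, and put $s=2n+2$. We prescribe a sincere score between $s-n$ and $s$ for each main candidate. Unspecified places in the sets $T_i$ and $R$ are filled by \emph{dummies}. These are new candidates, each approved or raised by one voter only. A dummy never has more than one point, and in our games some main candidate always has at least $s$, so dummies never win.

The players give each main candidate at most $n$ points. To reach the prescribed scores we add voters who approve one main candidate and $k-1$ dummies. They rank $w$ in position $1$ or $k+1$, so they are not manipulators. Unspecified parts of the rankings and of the tie-breaking order are arbitrary. All this takes polynomial time.

\begin{proposition}\label{prop:hard2}
For every $k\ge2$ it is NP-hard to decide whether a GS-game has a NE, even when every player is a promoter with a single, sound manipulation.
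\end{proposition}

\begin{proof}
Given an instance of \textsc{Restricted Sat}, we extend Example~\ref{ex:sound}. The players are $1,\dots,6$, the clauses $K$ and the literals $\ell$. The main candidates are $w,x,y,a,b,c,d,z,q_5,q_6$, together with $g_K$ for each clause, $r_\xi$ for each variable and $q_\ell$ for each literal. Candidates $x,y,z$ and all $r_\xi$ have score $s-1$, and the other main candidates have score $s$. Ties are broken by
\[
w>y>x>a>b>c>d>(\text{all }g_K,\,r_\xi)>z>(q_5,\,q_6,\text{ all }q_\ell).
\]
The players are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Player & Main candidates in $T_i$ & Ranking after $T_i$ & Raises\\
\midrule
1 & $b,d$ & $z\;x\;a\dots$ & $x,a$\\
2 & none & $z\;x\;d\dots$ & $x,d$\\
3 & $a,c$ & $z\;y\;b\dots$ & $y,b$\\
4 & none & $z\;x\;y\;c\dots$ & $y,c$\\
$i=5,6$ & none & $z\;q_i\dots$ & $z,q_i$\\
$K$ & none & $g_K\dots$ & $g_K$\\
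$\ell\in\{\xi,\neg\xi\}$ & all $g_K$ with $\ell\in K$ & $z\;r_\xi\;q_\ell\dots$ & $r_\xi,q_\ell$\\
\bottomrule
\end{tabular}
\end{center}
Each player drops all main candidates he approves, and dummies as needed. This is possible because a literal lies in at most two clauses.

No player approves $w$. Acting alone, a player can therefore replace $w$ only by raising a candidate of score $s$. So his target is the last candidate shown in the third column, and his vote is a sound GS-manipulation. No score ever exceeds $s+1$. The winner is the first candidate in the tie-breaking order with $s+1$ points, or $w$ if there is none.

Let $S$ be a NE and put $S_0=S\cap\{1,2,3,4\}$. If $S_0$ is neither $\emptyset$ nor $\{1,3\}$, then the winner and the profitable deviation are as in Table~\ref{tab:dev}. So $S_0$ is one of these two sets, and none of $x,y,a,b,c,d$ has $s+1$ points. By joining, player~2 would elect $d$ or $x$. As he does not gain, the winner at $S$ is $z$.

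It follows that no $r_\xi$ and no $g_K$ has $s+1$ points. In particular, $S$ contains no complementary literals. If a clause $K$ had no literal in $S$, then $K\notin S$, and $K$ would gain by joining and electing $g_K$. Hence making the literals in $S$ true satisfies the formula.

Conversely, let $S$ consist of players $5$ and $6$ and the true literals of a satisfying assignment. Then $z$ wins. A clause player who joins brings $g_K$ to at most $s$ points, so $z$ still wins. Any other player prefers to $z$ only candidates he approves, and none of these has $s+1$ points after he deviates. Thus $S$ is a NE.
\end{proof}

\subsection{3-Approval}

\begin{proposition}\label{prop:three}
Every GS-game for 3-Approval that satisfies Weak Minimality has a NE.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:promoter} we may assume that all active players are demoters, and clearly we may assume that there is one. Let $N_t$ be the set of active players of depth $t$, for $t=1,2$. By Lemma~\ref{lem:types}, members of $N_2$ approve $w,p_1,p_2$ and rank $p_2$ first. Each member of $N_1$ drops $w$ and raises one candidate. For every candidate raised in this way choose one member of $N_1$ who raises her, and let $S$ be the set of chosen players.

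Suppose that $p_2$ wins at $S\cup\{j\}$ for some $j\in N_2$. We claim that $\{j\}$ is a NE. The members of $N_2$ have their top candidate there. If a member of $N_1$ joins, the candidate he raises reaches the strength she has at $S\cup\{j\}$, which is below $\sigma(p_2)$. So $p_2$ still wins.

Suppose now that there is no such $j$. Then $S\ne\emptyset$, so $p_1$ wins at $S$. A member of $N_2$ who joins elects neither $p_2$ nor $w$, and so does not gain. Every candidate whom a player $i\in N_1$ prefers to $p_1$ lies in $T_i\setminus\{w\}$. His deviation changes neither her score nor that of $p_1$, so she still loses. Thus $S$ is a NE.
\end{proof}

Proposition~\ref{prop:hard2} with $k=3$ shows that condition (i) of Weak Minimality cannot be omitted. The next example does the same for condition (iii).

\begin{example}\label{ex:pennies}
Let $k=3$. Give $w,p_1,p_2$ score $s$ and $x,x'$ score $s-1$, with $w>p_1>p_2>x>x'$. Player~1 approves $p_1$, $w$ and a dummy, in this order, and prefers both $x$ and $x'$ to $p_2$. He may drop $w$ and raise either $x$ or $x'$. Player~2 approves $p_2,p_1,w$, in this order. He may drop $w,p_1$ and raise a dummy together with either $x$ or $x'$. All four votes are lean GS-manipulations.

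Whatever player~1 does, player~2 can elect $p_2$ by raising one of $x,x'$ that player~1 does not raise. Whenever $p_2$ wins, player~1 gains by raising the same one as player~2. So there is no NE.
\end{example}

To treat condition (ii), and later 4-Approval, we use a family of games that we call \emph{block games}. Each player $i$ is given a depth $t(i)\le\min\{3,k-1\}$. We also choose some non-empty sets of players, called \emph{blocks}, where a singleton block $\{i\}$ is allowed only if $t(i)\le2$. The main candidates are $p_0,p_1,p_2,p_3$, each with score $s$, and the blocks themselves, where block $B$ has score $s-|B|$. Ties are broken by
\[
p_0>(\text{blocks of size at least }2)>p_1>p_2>(\text{singleton blocks})>p_3 .
\]

Player $i$ approves $p_0,\dots,p_{t(i)}$ and ranks $p_{t(i)}$ first. His other $k-1-t(i)$ approved candidates are dummies, except for any main candidates that we name as his \emph{extras}. An extra is never a block containing him. His only insincere vote drops $p_0,\dots,p_{t(i)-1}$ and raises all blocks containing him. If these two sets differ in size, the smaller one is padded with dummies.

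\begin{lemma}\label{lem:blocks}
In a block game, let $S\ne\emptyset$ and let $t$ be the greatest depth of a player in $S$. The winner at $S$ is the first candidate, in the tie-breaking order, among $p_t$ and the blocks contained in $S$. Moreover, a block game is a GS-game in which each player $i$ is a demoter of depth $t(i)$.
\end{lemma}

\begin{proof}
At $S$, the candidates $p_t,\dots,p_3$ and the blocks contained in $S$ have $s$ points, and all other candidates have fewer. This proves the first claim. In particular, the winner at $\{i\}$ is $p_{t(i)}$, the top candidate of $i$, whereas the sincere winner is $p_0$.
\end{proof}

\begin{proposition}\label{prop:hard3}
For every $k\ge3$ it is NP-hard to decide whether a GS-game has a NE, even when every player is a demoter with a single manipulation.
\end{proposition}

\begin{proof}
Given an instance of \textsc{Restricted Sat}, we build a block game. It has a player of depth~2 for each variable and a player of depth~1 for each occurrence of a literal. A variable $\xi$ has two \emph{variable blocks}: one consists of $\xi$ and its two positive occurrences, the other of $\xi$ and its negative occurrence. The occurrences in each clause form a \emph{clause block}. Variable blocks precede clause blocks in the tie-breaking order.

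There are no extras. Every player lies in two blocks, so an occurrence player drops $p_0$ and one dummy, which is possible as $k\ge3$. A variable player ranks his two blocks last. An occurrence player ranks his variable block above $p_2$ and his clause block last.

Let $S$ be a NE. No block wins at $S$, since otherwise a member who ranks it at the bottom (the variable player, in the case of a variable block) would gain by leaving. So $S$ contains no block. If a variable $\xi$ belonged to $S$, its negative occurrence would lie outside $S$. By joining, that player would replace $p_2$ by his variable block and gain. Hence $S$ is a non-empty set of occurrences containing no clause block.

At any such set $p_1$ wins, so no occurrence player can gain. A variable player gains by joining exactly when he completes neither of his blocks. Therefore a NE exists if and only if there is a set $S$ of occurrences such that
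\begin{itemize}
\item $S$ omits an occurrence from every clause, and
\item for every variable, $S$ contains all its positive or all its negative occurrences.
\end{itemize}
The false occurrences under a satisfying assignment form such a set. Conversely, given $S$, choose for each variable a literal all of whose occurrences lie in $S$, and make it false. Every occurrence outside $S$ is then true, so the formula is satisfied.
\end{proof}

These games satisfy conditions (i) and (iii) of Weak Minimality. Thus condition (ii) cannot be omitted from Proposition~\ref{prop:three} either.

\subsection{4-Approval and beyond}

The last proof relied on players who rank a candidate they raise at the bottom. Minimality rules this out: a demoter likes the candidates he raises better than all others outside $T_i$. He abandons one of them only in favour of a candidate he approves, and he approves just $k$ candidates. We overcome this with teams of players who all make the same manipulation and who, between them, approve every possible new winner.

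\begin{proposition}\label{prop:hard4}
For every $k\ge4$ it is NP-hard to decide whether a GS-game has a NE, even when every player has a single, minimal manipulation.
\end{proposition}

\begin{proof}
We build a block game from an instance of \textsc{Restricted Sat}. Call two occurrences \emph{opposite} if their literals are complementary. Every occurrence has an opposite one. There is a block $E_o$ for each occurrence $o$, and a block $X_{oo'}=X_{o'o}$ for each pair of opposite occurrences. We call these the \emph{formula blocks}. There are four further blocks $F,F',H,H'$. This fixes the list of main candidates, and we order them by
\[
p_0>(\text{formula blocks})>H'>F'>p_1>p_2>H>F>p_3 .
\]

Each clause is a player of depth~3. For each ordered pair $(o,o')$ of opposite occurrences there is a \emph{team} $Q(o,o')$ of players of depth~2. It has one member for every main candidate other than $p_0,p_1,p_2,E_o,X_{oo'}$, and this candidate is his extra. Writing $K(o)$ for the clause containing $o$, we put
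\[
E_o=\{K(o)\}\cup\bigcup_{o'\text{ opposite to }o}Q(o,o'),
\qquad
X_{oo'}=Q(o,o')\cup Q(o',o).
\]
There are four more players $f,f',h,h'$, and we put
\[
F=\{f\},\quad F'=\{f,f'\},\quad H=\{h\},\quad H'=\{h,h'\}.
\]
Their depths and extras are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Player & $f$ & $f'$ & $h$ & $h'$\\
\midrule
Depth & 2 & 1 & 2 & 1\\
Extras & $H$ & $F$ & $p_3$ & $H,F'$\\
\bottomrule
\end{tabular}
\end{center}
Since $k\ge4$, there is room for all the extras. The game has polynomial size.

Each player $i$ lies in at most $t(i)$ blocks, so his manipulation is lean. We let him rank the candidates he raises immediately after $T_i$, which makes it minimal. We shall use two consequences of these rankings.
\begin{itemize}
\item A player who does not approve the winner gains by joining if he thereby elects a block containing him.
\item A member of the winning block gains by leaving if he thereby elects a candidate he approves.
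\end{itemize}
Let $S$ be a NE. We show in three steps that the formula is satisfiable, computing all winners by Lemma~\ref{lem:blocks}.

\medskip\noindent\emph{Step 1: $S$ contains no formula block.}
Otherwise the winner is $E_o$ or $X_{oo'}$ for some opposite occurrences $o,o'$, and $Q(o,o')\subseteq S$. All members of this team drop and raise the same candidates. So the same main candidate $c$ wins whichever of them leaves, and $c$ is neither $E_o$ nor $X_{oo'}$. By construction some member of the team approves $c$. He gains by leaving, a contradiction.

Deviations by $f,f',h,h'$ cannot complete a formula block, so we may ignore these blocks when one of the four moves.

\medskip\noindent\emph{Step 2: $S$ contains no clause player.}
Otherwise the greatest depth in $S$ is~3, and it remains~3 when one of $f,f',h,h'$ deviates. The winner is then the first of $H',F',H,F$ that is contained in $S$, or $p_3$ if there is none. In each case some player gains:
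\begin{center}
\begin{tabular}{clll}
\toprule
Winner & Condition & Deviation & New winner\\
\midrule
$H'$ & & $h'$ leaves & $F'$ or $H$\\
$F'$ & $h\in S$ & $f$ leaves & $H$\\
$F'$ & $h\notin S$ & $f'$ leaves & $F$\\
$H$ & $f\in S$ & $f'$ joins & $F'$\\
$H$ & $f\notin S$ & $h$ leaves & $p_3$\\
$F$ & & $h$ joins & $H$ or $H'$\\
$p_3$ & & $f$ joins & $F$ or $F'$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\emph{Step 3: $S$ yields a satisfying assignment.}
All depths in $S$ are now at most~2, so $F$ and $H$ cannot win unless a clause player joins. If $S$ contains both $H'$ and $F'$, then $h'$ gains by leaving, which elects $F'$. If $S$ contains just one of them, then its member of depth~2 gains by leaving, which elects $p_1$ or $p_2$. So $S$ contains neither.

If $f\in S$, then $p_2$ wins and $f'$ gains by joining. If $h\in S$, then $h'$ gains in the same way. Hence $f,h\notin S$, and $S$ contains no block at all.

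A clause player who joins would now elect his top candidate $p_3$, unless he completes one of his blocks. Therefore every clause $K$ has an occurrence $o$ with $E_o\setminus\{K\}\subseteq S$. If two such occurrences $o,o'$ were opposite, we would have $X_{oo'}\subseteq S$, contrary to Step~1. So all these occurrences can be made true together, and the formula is satisfiable.

\medskip
Conversely, take a satisfying assignment, and let $S$ be the union of the teams $Q(o,o')$ for which $o$ is true. Then $S$ is non-empty and contains no block, so $p_2$ wins. She is the top candidate of every player of depth~2. If $f'$ or $h'$ joins, he completes no block and $p_2$ still wins. If a clause player joins, he completes the block of one of his true occurrences. A block containing him then wins, and he prefers $p_2$ to it. Thus $S$ is a NE.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. One might hope to restore existence for $k\ge4$ by selecting manipulations according to some principle other than minimality. This is impossible unless some manipulator is made inactive.

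\begin{proposition}\label{prop:unique}
For every $k\ge4$ there is a profile with exactly three GS-manipulators, each of whom has exactly one GS-manipulation, such that the game in which all three are active has no NE.
\end{proposition}

\begin{proof}
First let $k=4$. Break ties by $w>y>p>z>q>x>x'$, and take the votes
\[
\begin{array}{ll}
v_1=p\,w\,x\,x'\mid z\,q\,y,\qquad & v_2=q\,z\,p\,w\mid x\,x'\,y,\\[2pt]
v_3=q\,p\,w\,y\mid x\,x'\,z, & v_4=q\,y\,z\,x\mid w\,p\,x'.
\end{array}
\]
Candidates $w,p,q$ have three points, $y,z,x$ have two, and $x'$ has one. So $w$ wins, and voter~4 is not a manipulator. To elect $p$, voter~1 must drop $w$ and must not raise $q$ or $y$. His only GS-manipulation thus replaces $w$ by $z$. To elect $q$, voter~2 or~3 must drop $w$ and $p$ and must not raise $y$ or $z$. His only GS-manipulation thus replaces $w,p$ by $x,x'$. At every strategy profile some player gains:
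\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$S$ & $\emptyset$ & 1 & 2 & 3 & 12 & 13 & 23 & 123\\
\midrule
Winner & $w$ & $p$ & $q$ & $q$ & $z$ & $z$ & $x$ & $x$\\
Deviating player & 1 & 2 & 1 & 1 & 3 & 3 & 2 & 2\\
New winner & $p$ & $z$ & $z$ & $z$ & $x$ & $p$ & $q$ & $z$\\
\bottomrule
\end{tabular}
\end{center}

For $k>4$, insert $k-4$ new candidates in positions $5,\dots,k$ of these four votes. For every set of three candidates that includes a new one, add a voter who approves exactly the other $k$ candidates and ranks $w$ in position $1$ or $k+1$. The added voters are not manipulators. They give the seven old candidates equally many points, and each new candidate $\binom62=15$ points fewer. So a new candidate never wins. Voters 1--3 cannot raise her either, and the argument above is unchanged.
\end{proof}

\subsection{Shared manipulations}

Although no selection of manipulations works at every profile, a condition on the electorate gives existence for all $k$. It does not require the strategies to be GS-manipulations, so it also covers games with countermanipulators.

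Consider a positional scoring rule that awards integer points between $0$ and $\Delta$, with a fixed tie-breaking order. We have $\Delta=1$ for $k$-Approval and $\Delta=m-1$ for Borda. Let any set of voters be players, with arbitrary strategy sets that contain their sincere votes. The \emph{effect} of a strategy is the vector $\delta\in\mathbb Z^C$ of changes in score caused by using it in place of the player's sincere vote. Let $\mathcal E$ be the set of non-zero effects of available strategies.

\begin{theorem}\label{thm:shared}
Suppose that each $\delta\in\mathcal E$ can be assigned a group of $4\Delta$ players who all have a strategy with effect $\delta$, in such a way that the groups are disjoint. Then there is a strategy profile at which no player can change the winner. In particular, the game has a NE.
\end{theorem}

\begin{proof}
Define strengths as in Section~\ref{sec:prelim}, and let $x$ maximise
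\[
\Phi(c)=\sigma(c)+\sum_{\delta\in\mathcal E}\bigl(2\Delta\,\delta(c)+\delta(c)^2\bigr).
\]
The maximiser is unique, because the values of $\Phi$ have distinct fractional parts. In the group assigned to $\delta$, let $2\Delta+2\delta(x)$ players use a strategy with effect $\delta$. This number lies between $0$ and $4\Delta$. Let all other players be sincere.

Fix $y\ne x$ and put $d_\delta=\delta(x)-\delta(y)$. Since $2\delta(x)d_\delta=\delta(x)^2-\delta(y)^2+d_\delta^2$, the strength of $x$ exceeds that of $y$ by
\[
\sigma(x)-\sigma(y)+\sum_{\delta\in\mathcal E}\bigl(2\Delta+2\delta(x)\bigr)d_\delta
=\Phi(x)-\Phi(y)+\sum_{\delta\in\mathcal E}d_\delta^2
>\sum_{\delta\in\mathcal E}|d_\delta| .
\]
A deviation that changes any score replaces one element $\delta$ of $\mathcal E\cup\{0\}$ by a different element $\delta'$. It reduces the lead of $x$ over $y$ by at most $|d_\delta|+|d_{\delta'}|$, which does not exceed the last sum. So $x$ beats $y$ both before and after the deviation.
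\end{proof}

For instance, a GS-game for $k$-Approval with one manipulation per player has a NE, whatever $k$ is, if each of these manipulations $(D,R)$ belongs to at least four players.

\section{Discussion of the Results}\label{sec:discussion}

{\bf The role of minimality.} For 3-Approval it does not matter which candidates a demoter raises, nor which manipulations a promoter has besides a lean one. Each of the three remaining conditions is needed, by Proposition~\ref{prop:hard2}, Proposition~\ref{prop:hard3} and Example~\ref{ex:pennies}. For larger $k$, Lemma~\ref{lem:promoter} shows that a weakly minimal game can lack a NE only if no promoter is active.

{\bf Characterisations.} A counterexample leaves open the possibility that the games without a NE have a simple description. Theorem~\ref{thm:main} shows that, in each of the three classes and for every $k$ past the threshold, no description can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$. Up to the threshold, our proofs find a NE in polynomial time.

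{\bf Quality of equilibria.} The equilibria of Theorem~\ref{thm:shared} are stable because nobody is pivotal, and their winner need not be anyone's target. When all ballots are available, unanimous profiles are the familiar examples of such equilibria. In a GS-game unanimity is generally out of reach, and the theorem provides a substitute.

{\bf Scope.} All our results assume a fixed tie-breaking order. The reductions use unboundedly many candidates, and strategy sets that contain only one of each player's GS-manipulations.

\section{Conclusions}\label{sec:conclusions}

For three nested classes of GS-games we have found the largest $k$ for which $k$-Approval guarantees a pure Nash equilibrium, and shown that existence is NP-complete for every larger $k$. Under minimal manipulations the change occurs between $k=3$ and $k=4$. Under sound manipulations it occurs already between $k=1$ and $k=2$.

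Several questions remain. We do not know the complexity of the problem when every player may use all of his GS-manipulations, or whether Borda admits a similar classification. We also do not know the smallest group size that still guarantees a NE in Theorem~\ref{thm:shared}.

\end{document}
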